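# Stochastic approximation for uncapacitated assortment optimization in Markov decision processes: minimax regret independent of the number of products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller whose sales have consequences. Every choice moves a system (remaining inventory, remaining time, the status of a customer) to a new state, and every state has its own unknown multinomial logit model. The seller learns over $T$ seasons and is compared with the exact optimal dynamic policy. We show that the cost of learning is governed by the number of states $M$, and not by the number of products or the size of the preference parameters. For seasons of at most $H$ steps, a stochastic approximation policy that stores three numbers per state has regret $O(\sqrt{HMT}\log(HT))$. A second policy, with two coupled recursions per state, has regret $O(\sqrt{MT}\log(HT)+H^3M\log^3(HT))$. Every policy incurs regret of order $\sqrt{MT}$ already with two products and two steps per season. For large $T$ the minimax regret is therefore $\sqrt{MT}$ up to a logarithmic factor. Neither policy estimates a preference parameter.

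**KEYWORDS:** assortment optimization, Markov decision process, multinomial logit model, reinforcement learning, stochastic approximation

## 1 | INTRODUCTION

A sale usually does more than bring in revenue. It takes a seat that could have been sold later, or it changes what the customer will want next time. The right assortment then solves a dynamic program. This is the setting in which Talluri and van Ryzin (2004) established the revenue-ordered structure of the multinomial logit (MNL) model.

When sales have no such consequences, the uncapacitated MNL model has a remarkable property: the cost of learning the best assortment does not depend on the number of products (Chen et al., 2021). Peeters and den Boer (2022) showed that a single Robbins–Monro recursion suffices. The reason is that one number, the optimal revenue, determines the optimal assortment.

We show that this property extends to finite dynamic programs driven by MNL choice. In such a program the optimal value function determines the optimal policy, without reference to the preferences. We turn this observation into policies that learn state values only, and we prove that one of them attains the minimax rate.

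### 1.1 | Literature review

For the static problem with $N$ products and a capacity constraint, the minimax regret is $\sqrt{NT}$ up to logarithms (Chen & Wang, 2018; Agrawal et al., 2019). Without the constraint it is of order $\sqrt T$ (Chen et al., 2021). The policy of Peeters and den Boer (2022) attains this rate with a constant that depends on a known lower bound on the no-purchase probability. Their model is the case $M=H=1$ of ours.

The guarantees known to us for problems with a state grow with the number of products or with the dimension of a parametric preference model. Cheung and Simchi-Levi (2017) and Aznag et al. (2021) treat inventory constraints in one long season with stationary preferences, and obtain bounds polynomial in $N$. Ye et al. (2026) study parametric preferences that react to past displays and choices. For independent demands, van Ryzin and McGill (2000) learn protection levels by stochastic approximation, and Agarwal et al. (2024) prove regret bounds under censoring.

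The closest model is that of Lee and Oh (2025), who build on Ie et al. (2019) and study episodic problems whose actions are assortments. They allow capacity constraints and function approximation. Their regret bound contains the term $d\sqrt{HT}$, where $d$ is the dimension of the preference model. For unrestricted preferences, $d$ is the number of state–product pairs in a period.

One can also treat assortments as unrelated actions in a tabular reinforcement learning algorithm (Azar et al., 2017; Zhang et al., 2021). Even when there are only $N$ candidate assortments per state, this gives a bound of order $\sqrt{MNT}$.

### 1.2 | Contributions and outline

Our main result, Theorem 2, replaces $\sqrt{MNT}$ by $\sqrt{MT}$. No term in the bound depends on $N$ or on the preference parameters, not even logarithmically. Theorem 1 gives a simpler policy that loses a factor $\sqrt H$ but has no additive term. Theorem 3 gives the lower bound. The leading term is tight up to a logarithm; we do not claim that the additive term in Theorem 2 is.

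Several ingredients are borrowed.

- Expressing revenue through the iterates by summation by parts comes from Peeters and den Boer (2022).
- Optimistic updates with step sizes of order $H/n$ come from Jin et al. (2018).
- Monotone iterates and variance reduction around a reference function come from Sidford et al. (2018) and Zhang et al. (2020); see also Li et al. (2021).
- Bounding the total variance of a season follows Azar et al. (2017), and the quadratic correction in our updates rests on an inequality used by Cesa-Bianchi et al. (2007).
- Repeating an assortment to obtain an unbiased estimate comes from Agrawal et al. (2019).

The reinforcement learning methods in this list average many observations of the same action. Our policies may never return to an assortment. The new ingredients are a recursion that certifies upper bounds from the sign of a drift alone, and a control variate that remains valid while the assortment changes.

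Section 2 defines the model, Section 3 contains the policies and the bounds, and Section 4 gives two applications. All proofs are in the appendices.

## 2 | MODEL

There is a set $\mathcal X$ of $M$ states, a terminal state $\partial$, and a set of products $[N]=\{1,\dots,N\}$. The seller operates for $T$ seasons. Each season starts in a fixed state $x_0$ and proceeds in steps until it reaches $\partial$.

In state $x$ the seller offers any set $S\subseteq[N]$. Product $i$ has a known revenue $w_{x,i}\ge0$, a known successor state $f(x,i)\in\mathcal X\cup\{\partial\}$, and an unknown preference parameter $v_{x,i}\ge0$. The no-purchase option has preference parameter 1 and revenue 0. It is followed by a state drawn from an unknown distribution $P_x$. The seller observes the choice and the next state.

A state in which all $v_{x,i}$ vanish is a pure chance move. Such states model random arrivals, random initial states, and purchases with random and unknown consequences. They count toward $M$. If the problem depends on time, then time is part of the state.

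We split the no-purchase option into the outcomes $\mathcal O:=\{(0,y):y\in\mathcal X\cup\{\partial\}\}$. For $o=(0,y)$, put $v_{x,o}:=P_x(y)$, $w_{x,o}:=0$ and $f(x,o):=y$. The outcome $Y$ of a step then has the law

$$
\mathbb P(Y=o\mid x,S)=\frac{v_{x,o}}{1+\sum_{i\in S}v_{x,i}},\qquad o\in S\cup\mathcal O.
$$

We write $\langle\phi\rangle_{x,S}$ for the mean of $\phi(x,Y)$ under this law.

Let $V^*(x)$ be the supremum, over all policies that know $v$ and $P$, of the expected total revenue from state $x$. Let $R_t$ be the revenue in season $t$. The regret of a non-anticipating, possibly randomized policy $\pi$ is

$$
\Delta_\pi(T):=T\,V^*(x_0)-\sum_{t=1}^T\mathbb E_\pi[R_t].
$$

All value functions are taken to vanish at $\partial$. For such a function $V$, define

$$
q_V(x,o):=w_{x,o}+V(f(x,o)),\qquad (\mathcal BV)(x):=\max_{S\subseteq[N]}\langle q_V\rangle_{x,S}.
$$

The Bellman operator $\mathcal B$ is monotone. Two assumptions fix the scales of revenue and time.

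**Assumption 1.** The seller knows a function $U:\mathcal X\to[0,1]$ with $\mathcal BU\le U$ and $q_U\le1$.

**Assumption 2.** The seller knows an integer $H$ such that, under every policy, a season has more than $H$ steps with probability at most $1/T$.

If the revenue of a season is normalized to be at most 1, one can let $U(x)$ be the largest revenue along any possible path from $x$. This requires no knowledge of the preferences. In a finite-horizon problem the probability in Assumption 2 is zero.

Throughout, $L:=2+2\log(HT)$, and $C$ denotes an absolute constant that may change from line to line.

## 3 | ASSORTMENT OPTIMIZATION

For a state $x$, a function $V$ and a threshold $\rho\in\mathbb R$, define

$$
S(x,V,\rho):=\{i\in[N]:q_V(x,i)\ge\rho\}.
$$

This set is computed from known quantities only. Call $V$ a *supersolution* if $0\le V\le U$ and $\mathcal BV\le V$. For a supersolution, $q_V$ takes values in $[0,1]$.

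**Lemma 1.**

(a) If $\rho\le(\mathcal BV)(x)$, then $\langle q_V\rangle_{x,S(x,V,\rho)}\ge\rho$.

(b) If $V$ is a supersolution, then $V\ge\mathcal BV\ge V^*$.

Part (a) is the usual fixed-point property of the MNL model (see Chen et al., 2021, section 4), and part (b) is standard. By (a) and the Bellman equation, $S(x,V^*,V^*(x))$ attains the maximum in $(\mathcal BV^*)(x)$. Part (a) also provides a test. If the observed values of $q_V$ fall short of $\rho$ on average, then *no* assortment is worth $\rho$.

### 3.1 | A policy for incomplete information

Simply running a Robbins–Monro recursion in every state meets two obstacles. A threshold that is too low is pulled back by a drift that can be as small as the no-purchase probability. Moreover, a state whose value is underestimated may never be visited again. We therefore use a recursion that maintains an upper bound next to its threshold.

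A *tracker* has parameters $\alpha\ge1$ and $\lambda\in(0,1]$, and we put $\beta:=\alpha L/\lambda$. It stores a *bound* $b$, a *threshold* $\rho$ and a counter $n$. Its *margin* is $c:=\beta/(n+\beta)$. Starting it at $b_1$ means setting $b=\rho=b_1$ and $n=0$. An update with *input* $\zeta\in\mathbb R$ and *tick* $\iota\in\{0,1\}$ sets $n^+:=n+\iota$, $c^+:=\beta/(n^++\beta)$, and

$$
\rho^+:=\min\Big\{b,\ \rho+\frac{\alpha}{n+\beta}\,(\zeta+\lambda\zeta^2)+c-c^+\Big\},\qquad b^+:=\min\{b,\ \rho^++c^+\}. \tag{1}
$$

The bound never increases, and at all times

$$
b-c\le\rho\le b,\qquad 0<c\le1. \tag{2}
$$

Both of our policies act only during the first $H$ steps of a season. Afterwards they offer nothing and make no updates. From now on, "step" and "visit" refer to these first $H$ steps.

> **Temporal-difference policy TDP**
>
> 1. *Initialization.* Let $\lambda:=\min\{1/4,\,L\sqrt{HM/T}\}$. Give each state $x$ a tracker with parameters $(2H,\lambda)$, started at $U(x)$. At all times $V(x)$ denotes its bound.
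> 2. *Assortment selection.* In state $x$, whose tracker has threshold $\rho$, offer $S(x,V,\rho)$ and observe $Y$.
> 3. *Update.* Update the tracker of $x$ with input $\delta:=q_V(x,Y)-\rho$ and tick 1. Repeat from 2 until season $T$ ends.

This is temporal-difference learning (Sutton, 1988) with a small upward drift. It keeps no statistics for products or assortments.

### 3.2 | Regret upper bound

**Theorem 1.** Under Assumptions 1 and 2, for all $N$, $v$, $P$ and $T$,

$$
\Delta_{\mathrm{TDP}}(T)\le C\,L\sqrt{HMT}.
$$

The proof has three steps. First, $V$ remains a supersolution with high probability. Second, the shortfall of revenue relative to $V(x_0)$ is a sum of negated tracker inputs, which we bound by summation by parts. Both steps use the following deterministic lemma.

**Lemma 2.** Consider $k\le HT$ updates of a tracker. Let $b_j,\rho_j,c_j$ be its values before update $j$, and put $\psi_j:=\zeta_j+\lambda\zeta_j^2$.

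(a) Let $\theta\le b_1$. Suppose that $\sum_{j\in I}\lambda\psi_j\ge1-L$ for every interval $I\subseteq[k]$ on which $\rho_j<\theta$. Then $b_{k+1}\ge\theta$.

(b) We have $\sum_j\iota_jc_j\le\alpha L^2/\lambda$. If $|\lambda\zeta_j|\le1/2$ for all $j$ and $b_1-1\le\theta\le b_{k+1}$, then

$$
\sum_{j=1}^k(\iota_jc_j-\zeta_j)\le\lambda\sum_{j=1}^k\zeta_j^2+\frac1\alpha\sum_{j=1}^k\iota_j(\rho_j-\theta)+\frac{5\alpha L^2}{\lambda}. \tag{3}
$$

We will verify the condition in (a) knowing only that the inputs have nonnegative mean while $\rho_j<\theta$. The size of that mean plays no role. This is why no bound on the no-purchase probability is needed.

In the third step we control the two sums on the right of (3).

**Lemma 3.** Let $V$ be a fixed supersolution. Put

$$
z(x,o):=q_V(x,o)-V(x),\qquad \ell(x,S):=-\langle z\rangle_{x,S}\ge0,\qquad e:=V-V^*\ge0.
$$

Consider one season under any policy. Let $x_h,S_h,Y_h$ be its states, assortments and outcomes, and let $R$ be the revenue of its first $H$ steps. Terms after termination are zero. With $\gamma:=V(x_0)-\mathbb E[R]$,

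$$
\mathbb E\sum_{h=1}^H\ell(x_h,S_h)\le\gamma,\qquad \max_{1\le h\le H+1}\mathbb E[e(x_h)]\le\gamma,\qquad \mathbb E\sum_{h=1}^Hz(x_h,Y_h)^2\le2.
$$

*Remark 1.* For $M=H=1$, Theorem 1 gives a stochastic approximation policy for the problem of Peeters and den Boer (2022) that needs no lower bound on the no-purchase probability. The price is a logarithmic factor and knowledge of $T$.

### 3.3 | Removing the season length from the leading term

The choice $\alpha=2H$ stops errors from compounding along a season. It also makes a tracker forget all but the most recent fraction of about $1/H$ of its data, which costs the factor $\sqrt H$.

The usual remedy is to subtract from each input the corresponding quantity for a fixed reference function $\bar V$, and to estimate the mean of that quantity from all the data. Here that mean depends on the assortment, which keeps changing. We now reduce all these means to one number per state.

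Let $\bar V$ be a supersolution, and let $z,\ell,e$ be as in Lemma 3 for $\bar V$. Define the *anchor products* of state $x$, a control variate, and its weighted total:

$$
A_x:=\{i\in[N]:z(x,i)\ge H^{-2}\},\qquad g(x,o):=z(x,o)\,\mathbf 1\{o\in A_x\cup\mathcal O\},\qquad G_x:=\sum_{o\in A_x\cup\mathcal O}v_{x,o}\,z(x,o).
$$

For every $S\supseteq A_x$, the mean of $g$ equals $G_x$ times the no-purchase probability. A second, slow tracker can therefore learn $G_x$ from all such assortments together.

However, the seller cannot keep offering all anchor products, because the successor of one of them may turn out to be poor. We drop such products, and estimate their missing contribution by rare tests.

> **Variance-reduced policy VRP**
>
> The seasons are divided into phases of lengths $1,2,4,\dots$, the last one cut off at $T$. Initially $V:=U$.
>
> 1. *Start of a phase.* Let $K$ be its length. Put $\bar V:=V$ and $\lambda:=\min\{10^{-5}H^{-2},\,HL\sqrt{M/K}\}$, and discard all open rounds. Give each state $x$ a *fast* tracker $(b,\rho,c)$ with parameters $(8H,\lambda)$, started at $\bar V(x)$. Give it also a *slow* tracker $(b',\rho',c')$ with parameters $(2,\lambda/H)$, started at 0. At all times $V(x)$ denotes the bound of the fast tracker.
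> 2. *Opening a round.* On a visit to a state $x$ with no open round, open one. Record the current $V$, and put $S:=S(x,V,\rho)$ and $D:=A_x\setminus S$. With probability $\eta:=1/(48H^2)$ declare the round a *test*.
> 3. *Assortment selection.* If the round is not a test, offer $S$ once and close the round. If it is a test, offer $S\cup D$ at this and subsequent visits to $x$, and close the round at the first outcome outside $D$.
> 4. *Closing a round.* Let $Y$ be its last outcome and $\iota:=\mathbf 1\{Y\in\mathcal O\}$. Let $J$ be the number of purchases from $D$ in the round, and let $X$ be the sum of $z(x,i)$ over these purchases. Put $W:=\min\{X,25\}/\eta$ and $\delta:=q_V(x,Y)-\rho$, using the recorded $V$. Compute
> $$
> \zeta:=\delta-g(x,Y)-W+\iota b',\qquad \zeta':=g(x,Y)+\tfrac{33}{32}W-\iota\rho'. \tag{4}
> $$
> Update the fast tracker with input $\zeta$ and tick 1. Update the slow tracker with input $\zeta'$ and tick $\iota$.

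The numerical constants are chosen for ease of verification.

**Theorem 2.** Under Assumptions 1 and 2, for all $N$, $v$, $P$ and $T$,

$$
\Delta_{\mathrm{VRP}}(T)\le C\big(L\sqrt{MT}+H^3ML^3\big).
$$

The key point is that, because $\bar V$ is a supersolution, the contribution of the dropped anchor products is at most $\ell(x,S)$. The cost, bias and variance of the tests are then all bounded in terms of $\ell(x,S)$.

**Lemma 4.** Suppose that $\bar V$ is a supersolution. Consider a round at $x$ with a given set $S$, run to completion. Put

$$
p:=\frac1{1+\sum_{i\in S}v_{x,i}},\qquad d:=p\sum_{i\in D}v_{x,i}\,z(x,i).
$$

Then $Y$ has the law of an outcome under $S$, $G_x\in[-1,0]$, and

$$
\langle g\rangle_{x,S}+d=pG_x,\qquad 0\le d\le\ell(x,S),\qquad p|G_x|\le\ell(x,S)+H^{-2}, \tag{5}
$$

$$
\tfrac{32}{33}d\le\mathbb E[W]\le d,\qquad \mathbb E[W^2]\le144H^2d,\qquad \mathbb E[J]\le d/48. \tag{6}
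$$

By Lemma 3, the total of $\ell$ over a phase is at most the regret of the phase plus $K$ times the error of the reference at $x_0$. This leads to a contraction from one phase to the next.

**Lemma 5.** Condition on the history before a phase of $K$ seasons, and suppose that $\bar V$ is a supersolution. Let $\Lambda$ be the expected regret in the phase, and let $\hat V$ be the function $V$ at its end. There is an event $\mathcal E$ of probability at least $1-K/T^2$ on which $\hat V$ is a supersolution, and

$$
\Lambda+K\,\mathbb E\big[\mathbf 1_{\mathcal E}\,(\hat V-V^*)(x_0)\big]\le\tfrac12\big(\Lambda+K(\bar V-V^*)(x_0)\big)+C\big(L\sqrt{MK}+H^3ML^2\big).
$$

Theorem 2 follows by summing over the phases.

### 3.4 | Regret lower bound

**Theorem 3.** There is an absolute constant $\underline C>0$ with the following property. If $N\ge2$ and $1\le n\le T$, then every policy has regret at least $\underline C\sqrt{nT}$

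(i) on some instance with $M=n+1$ states in which every season has two steps, and

(ii) on some instance of the single-leg problem of Section 4.1 with one seat and $n$ periods.

The proof places a two-point problem, of the kind used by Chen et al. (2021) and Peeters and den Boer (2022), in each of $n$ states. It then averages over all sign patterns, as in Assouad's method.

For $M,H,N\ge2$ and $T\ge H^6M$, Theorems 2 and 3 show that the minimax regret is $\sqrt{MT}$ up to logarithmic factors. In this range, arbitrary catalogs and long seasons are no harder than two products and two steps. For $M\le T<H^6M$, Theorem 1 leaves a gap of at most $CL\sqrt H$.

## 4 | APPLICATIONS

### 4.1 | Single-leg revenue management

In the model of Talluri and van Ryzin (2004), a flight has $I$ seats and $n$ booking periods. In each period at most one customer arrives and chooses among the offered fares, which lie in $[0,1]$. We assume that arrivals are observed. The arrival probabilities and the MNL parameters are unknown and may vary arbitrarily over the periods. A season is one departure.

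For each period and each inventory level $j\in[I]$, take one chance state and one state in which a customer is present. Divide the fares by $I$ and let $U:=j/I$. Then the assumptions hold with $M=2nI$ and $H=2n$.

**Corollary 1.** In the original units, the regret of VRP against the optimal dynamic policy is at most

$$
C\big(I^{3/2}\sqrt{nT}\,L+I^2n^4L^3\big)
$$

for any number of fare classes. For $I=1$ the leading term is optimal up to the factor $L$.

### 4.2 | Customer lifetime value

Let a season be the relationship with one customer, whose status takes $m$ values. The status determines her preferences and is changed by her choices as in Section 2. Revenues lie in $[0,1]$, and after each offer she leaves with a known probability $\kappa$.

Insert a chance state before each status, and multiply the revenues by $\kappa$. Let $U:=1$ on the statuses and $U:=1-\kappa$ on the chance states. For $T\ge2$ the assumptions hold with $M=2m$ and $H=2\lceil\kappa^{-1}\log T\rceil$. In the original units, the leading term of the regret of VRP is $C\kappa^{-1}L\sqrt{mT}$. Outside the logarithm, the expected lifetime $1/\kappa$ enters this term only as the scale of revenue.

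## REFERENCES

Agarwal, A., Ghuge, R., Nagarajan, V., & Zhuo, Z. (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

Agrawal, S., Avadhanula, V., Goyal, V., & Zeevi, A. (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67, 1453–1485.

Azar, M. G., Osband, I., & Munos, R. (2017). Minimax regret bounds for reinforcement learning. *Proceedings of ICML*.

Aznag, A., Goyal, V., & Perivier, N. (2021). MNL-bandit with knapsacks: A near-optimal algorithm. arXiv:2106.01135.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

Chen, X., & Wang, Y. (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 46, 534–537.

Chen, X., Wang, Y., & Zhou, Y. (2021). Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research*, 46, 1639–1657.

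Cheung, W. C., & Simchi-Levi, D. (2017). Assortment optimization under unknown multinomial logit choice models. arXiv:1704.00108.

Ie, E., et al. (2019). SlateQ: A tractable decomposition for reinforcement learning with recommendation sets. *Proceedings of IJCAI*.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? *Proceedings of NeurIPS*.

Lee, J., & Oh, M. (2025). Combinatorial reinforcement learning with preference feedback. *Proceedings of ICML*. arXiv:2502.10158.

Li, G., Shi, L., Chen, Y., & Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.

Peeters, Y., & den Boer, A. V. (2022). Stochastic approximation for uncapacitated assortment optimization under the multinomial logit model. *Naval Research Logistics*, 69, 927–938.

Sidford, A., Wang, M., Wu, X., Yang, L. F., & Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *Proceedings of NeurIPS*.

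Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 9–44.

Talluri, K., & van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50, 15–33.

van Ryzin, G., & McGill, J. (2000). Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science*, 46, 760–775.

Ye, S., Wang, Y., & Wang, J. (2026). Online assortment optimization with exposure and choice effects. arXiv:2612.33434.

Zhang, Z., Ji, X., & Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *Proceedings of COLT*.

Zhang, Z., Zhou, Y., & Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *Proceedings of NeurIPS*.

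## APPENDIX A: PROOFS OF LEMMAS 1–3 AND THEOREM 1

**Proof of Lemma 1.** (a) The sign of $\langle q_V\rangle_{x,S}-\rho$ is the sign of $\sum_{o\in S\cup\mathcal O}v_{x,o}(q_V(x,o)-\rho)$. This sum is nonnegative for a set that attains $(\mathcal BV)(x)$, and it is maximized by $S(x,V,\rho)$.

(b) Under any policy, accumulated revenue plus $V$ at the current state is a supermartingale. Since $V\ge0$, monotone convergence gives $V\ge V^*$. By monotonicity $\mathcal BV$ is also a supersolution, so $\mathcal BV\ge V^*$. □

**Proof of Lemma 2.** The step size in update $j$ is $a_j:=\alpha/(n_j+\beta)=\lambda c_j/L$.

(a) Put $y_j:=(\rho_j+c_j-\theta)/c_j$. Suppose the claim fails, and let $l\le k+1$ be the first index with $b_l<\theta$. Then $b_l=\rho_l+c_l$, so $y_l<0$. By (2), $y_j\ge0$ for $j<l$. Let $m<l$ be the last index with $\rho_m\ge\theta$. It exists because $\rho_1=b_1\ge\theta$, and $y_m\ge1$.

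For $m\le j<l$ we have $\rho_{j+1}<\theta\le b_j$. Hence the first minimum in (1) is attained by its second argument, which means that

$$
c_{j+1}y_{j+1}=c_j\,(y_j+\lambda\psi_j/L).
$$

For $j<l-1$ both sides are nonnegative, and $c_{j+1}\le c_j$ gives $y_{j+1}\ge y_j+\lambda\psi_j/L$. For $j=l-1$ we get $0>y_{l-1}+\lambda\psi_{l-1}/L$. Adding these inequalities yields $\sum_{j=m}^{l-1}\lambda\psi_j<-L$. Since $\lambda\psi_m\ge-1/4$, the sum over $m<j<l$ is less than $1-L$. On this interval $\rho_j<\theta$, which contradicts the hypothesis.

(b) Since $\beta\ge1$,

$$
\sum_j\iota_jc_j\le\beta\sum_{n=0}^{k-1}\frac1{n+1}\le\beta L=\frac{\alpha L^2}\lambda.
$$

Put $u_j:=\rho_j+c_j-\theta$. By (2), $u_j\ge0$ for $j\le k+1$, and $u_1\le2$. By (1), $u_{j+1}\le u_j+a_j\psi_j$. Moreover, $1/a_1=L/\lambda$ and $1/a_{j+1}-1/a_j=\iota_j/\alpha$. Summation by parts gives

$$
-\sum_j\psi_j\le\sum_j\frac{u_j-u_{j+1}}{a_j}\le\frac{2L}\lambda+\frac1\alpha\sum_j\iota_ju_{j+1}.
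$$

As $\lambda\psi_j\le3/4$, we have $u_{j+1}\le u_j+c_j=\rho_j-\theta+2c_j$. Substitute this bound and $-\zeta_j=\lambda\zeta_j^2-\psi_j$. The terms not displayed as sums in (3) total at most $2L/\lambda+(\alpha+2)L^2/\lambda\le5\alpha L^2/\lambda$. □

**Proof of Lemma 3.** Write $w_h$ for the revenue of step $h$, and put $z_h:=z(x_h,Y_h)$ and $\ell_h:=\ell(x_h,S_h)$. Telescoping $\sum_hz_h$ gives

$$
\mathbb E\sum_{h=1}^H\ell_h=\gamma-\mathbb E[V(x_{H+1})]\le\gamma. \tag{A1}
$$

For $h\le H+1$ we have $\mathbb E[\sum_{j<h}w_j+V(x_h)]\le V(x_0)$. By the definition of $V^*$, also $\mathbb E\sum_{h\le j\le H}w_j\le\mathbb E[V^*(x_h)]$. Adding these gives $\mathbb E[e(x_h)]\le\gamma$.

Finally, $q_h:=w_h+V(x_{h+1})$ lies in $[0,1]$, so $q_h^2\le V(x_{h+1})^2+2w_h$. Hence

$$
z_h^2=q_h^2-V(x_h)^2-2V(x_h)z_h\le2w_h+V(x_{h+1})^2-V(x_h)^2-2V(x_h)z_h.
$$

The last term has conditional mean $2V(x_h)\ell_h\le2\ell_h$. Summing and using the equality in (A1),

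$$
\mathbb E\sum_hz_h^2\le2\mathbb E[R]+\mathbb E[V(x_{H+1})^2]+2\gamma-2\mathbb E[V(x_{H+1})]\le2V(x_0)\le2.\qquad□
$$

The next two facts are used for both policies.

*Violations are unlikely.* Suppose that updates take place in at most $HK$ rounds, where $K\le T$, and that each round updates at most two trackers. Let $\mathcal G_r$ be generated by the rounds before round $r$, and suppose that it determines which trackers round $r$ updates.

Call an update in round $r$ *favorable* if, given $\mathcal G_r$, its input has nonnegative mean and satisfies $|\lambda\zeta|\le1/2$ almost surely. Here $\lambda$ is the parameter of the tracker concerned. A *violation* is a run of consecutive updates of one tracker, all favorable, with $\sum\lambda\psi_j<1-L$.

For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. So $e^{-\lambda\psi}$ has conditional mean at most 1 in a favorable update. Fix a round and one of its trackers. The product of $e^{-\lambda\psi}$ over the favorable updates of that tracker, from that round on, is a nonnegative supermartingale. By the maximal inequality it exceeds $e^{L-1}$ with probability at most $e^{1-L}$. Therefore

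$$
\mathbb P(\text{a violation occurs})\le2HKe^{1-L}\le\frac K{HT^2}. \tag{A2}
$$

*Telescoping.* Consider any number of consecutive seasons. Let $V_s$ be the function $V$ at the start of step $s$, and let $x_s$, $Y_s$ and $x_s'$ be the state, outcome and successor in that step. Let $V^t$ be the function at the start of season $t$. Let $Z$ be the number of seasons with more than $H$ steps, so that $\mathbb E[Z]\le1$. If $V$ stays nonnegative, then

$$
\sum_t\big(V^t(x_0)-R_t\big)\le M+Z+\sum_s\big(V_s(x_s)-q_{V_s}(x_s,Y_s)\big). \tag{A3}
$$

Indeed, $V^t(x_0)-R_t$ equals the sum, over the steps of season $t$, of

$$
V_s(x_s)-q_{V_s}(x_s,Y_s)+(V_s-V_{s+1})(x_s'),
$$

plus the value of the last state reached. That value is at most 1, and it is zero if the season has ended. The decrements total at most $M$, since $V$ is nonincreasing in time with values in $[0,1]$.

**Proof of Theorem 1.** If $\lambda=1/4$, then $\Delta_{\mathrm{TDP}}(T)\le T\le4L\sqrt{HMT}$. So assume $\lambda=L\sqrt{HM/T}$. Treat each step as a round. Let $\mathcal E$ be the event that no violation occurs, and $\mathcal E_t$ the event that none occurs before season $t$. By (A2), $\mathbb P(\mathcal E^c)\le1/T$.

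*Step 1: $V$ is a supersolution until the first violation.* This holds for $V_1=U$. Suppose that $V_1,\dots,V_s$ are supersolutions and that no violation occurs up to and including step $s$. By (2), all thresholds used so far lie in $[-1,1]$. Hence $|\delta|\le2$ for every possible outcome of these steps.

Put $x:=x_s$ and $\theta:=(\mathcal BV_s)(x)\in[0,U(x)]$. Suppose that a step $j\le s$ at $x$ used a threshold below $\theta$. That threshold is also below $(\mathcal BV_j)(x)$, so the update was favorable by Lemma 1(a). Lemma 2(a) now gives $V_{s+1}(x)\ge\theta$. Since $V_{s+1}\le V_s$ and the two agree outside $x$, the function $V_{s+1}$ is a supersolution.

*Step 2: a pathwise bound.* By (2), $V_s(x_s)-q_{V_s}(x_s,Y_s)\le c_s-\delta_s$. On $\mathcal E$, apply (3) at each state $x$ with $\theta=V^*(x)$, and substitute in (A3). Writing $t(s)$ for the season of step $s$, we get

$$
\sum_t\big(V^t(x_0)-R_t\big)\le M+Z+\lambda\sum_s\delta_s^2+\frac1{2H}\sum_s(V^{t(s)}-V^*)(x_s)+\frac{10MHL^2}\lambda. \tag{A4}
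$$

Let $z_s:=q_{V^{t(s)}}(x_s,Y_s)-V^{t(s)}(x_s)$ and $\omega_t:=\max_x(V^t-V^{t+1})(x)$. By (2), $|\delta_s-z_s|\le c_s+\omega_{t(s)}\le2$. Also $\sum_t\omega_t\le M$ on $\mathcal E$. With Lemma 2(b), it follows that on $\mathcal E$

$$
\sum_s\delta_s^2\le2\sum_sz_s^2+4\sum_sc_s+4HM\le2\sum_sz_s^2+\frac{8MHL^2}\lambda+4HM.
$$

*Step 3: expectations.* Put $\Gamma:=\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}(V^t(x_0)-R_t)]$. On $\mathcal E_t$, apply Lemma 3 to $V^t$ conditionally on the earlier seasons. Since $\mathcal E\subseteq\mathcal E_t$,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_sz_s^2\Big]\le2T,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s(V^{t(s)}-V^*)(x_s)\Big]\le H\Gamma.
$$

Multiply (A4) by $\mathbf 1_{\mathcal E}$ and take expectations. Because $V^t(x_0)-R_t\le1$, the left side is at least $\Gamma-1$. Thus

$$
\Gamma\le\tfrac12\Gamma+4\lambda T+CMHL^2/\lambda,
$$

so $\Gamma\le CL\sqrt{HMT}$. Finally, $V^t\ge V^*$ on $\mathcal E_t$, whence $\Delta_{\mathrm{TDP}}(T)\le\Gamma+1$. □

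## APPENDIX B: PROOFS OF THE RESULTS IN SECTION 3.3

**Proof of Lemma 4.** In a test, $Y$ is an outcome under $S\cup D$ conditioned to lie outside $D$. By the MNL formula it has the law of an outcome under $S$.

Since $\bar V$ is a supersolution, $\sum_{o\in S'\cup\mathcal O}v_{x,o}z(x,o)\le0$ for every set $S'$. Taking $S'=A_x$ gives $G_x\le0$. Also $G_x\ge-1$, because the anchor terms are nonnegative and the weights on $\mathcal O$ sum to 1. Taking $S'=S\cup D$ gives $d\le\ell(x,S)\le1$.

The identity in (5) follows by splitting $A_x$ into $A_x\cap S$ and $D$. Since $z-g\le H^{-2}$ everywhere,

$$
p|G_x|=-\langle g\rangle_{x,S}-d\le\ell(x,S)+H^{-2}.
$$

If $D$ has zero total weight, (6) is trivial. Otherwise, condition on a test. Then $J$ is geometric on $\{0,1,\dots\}$ with mean $\mu:=p\sum_{i\in D}v_{x,i}\le H^2d$, and $\mathbb E[J(J-1)]=2\mu^2$. Given $J$, the summands of $X$ are independent, lie in $[0,1]$, and have mean $d/\mu$. Therefore

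$$
\mathbb E[X\mid\text{test}]=d,\qquad \mathbb E[X^2\mid\text{test}]\le d+2d^2\le3d.
$$

From $\min\{X,25\}\ge X-X^2/100$ we get $\mathbb E[\min\{X,25\}\mid\text{test}]\ge0.97d\ge\frac{32}{33}d$. A test has probability $\eta=1/(48H^2)$, and $J=W=0$ otherwise. This gives (6). □

**Proof of Lemma 5.** Number the rounds of the phase in order of opening. There are at most $HK$ of them.

For the analysis, draw the test indicator and all outcomes of a round at the moment it opens, and reveal the outcomes at the successive visits to its state. This does not change the law of the observed process. It also defines the quantities in (4), and the resulting updates, for rounds that are still open at the end of the phase. We include these virtual updates in all sums over rounds; they do not affect $\hat V$.

Let $\mathcal G_r$ be generated by the complete data of rounds $1,\dots,r-1$. It determines whether round $r$ exists, its state $x_r$, its recorded function $V_r$, its set $S_r$, and the tracker values at $x_r$. Lemma 4 holds conditionally on $\mathcal G_r$.

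Put $x_r':=f(x_r,Y_r)$. We omit the index $r$ and the argument $x_r$ where possible. Define

$$
\nu:=g(Y)+\tfrac{33}{32}W-\iota G\ \ge-1.
$$

By (4)–(6),

$$
0\le\mathbb E[\nu\mid\mathcal G_r]\le\frac d{32},\qquad \mathbb E[\zeta'\mid\mathcal G_r]\ge p\,(G-\rho'),\qquad \mathbb E[\zeta\mid\mathcal G_r]\ge\mathbb E[\delta\mid\mathcal G_r]+p\,(b'-G). \tag{B1}
$$

Let $\mathcal E$ be the event that no violation occurs in the phase. By (A2), $\mathbb P(\mathcal E^c)\le K/(HT^2)$.

*Step 1: validity of the bounds.* We claim that on $\mathcal E$, for every $r$, the function $V_r$ is a supersolution, and the bounds at $x_r$ after the updates of round $r$ satisfy

$$
b'\ge G_{x_r},\qquad b\ge(\mathcal BV_r)(x_r). \tag{B2}
$$

Suppose this holds for all earlier rounds. Each value $V_r(y)$ is either $\bar V(y)$ or the fast bound after some round $j<r$ at $y$. It is thus at least $(\mathcal B\bar V)(y)$ or $(\mathcal BV_j)(y)$, respectively. Both numbers are nonnegative, and both are at least $(\mathcal BV_r)(y)$ because $V_r\le V_j\le\bar V$. So $V_r$ is a supersolution.

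At the opening of each round $j\le r$, the induction hypothesis and (2) give $|\rho|\le1$, $G\le b'\le0$ and $|\rho'|\le2$. Hence $|\zeta|$ and $|\zeta'|$ are at most $1250H^2$ for every realization of that round. Both trackers therefore meet the size condition for a favorable update.

By (B1), a slow update with $\rho'<G$ is favorable. Lemma 2(a) gives the first inequality in (B2).

Next put $\theta:=(\mathcal BV_r)(x_r)\le\bar V(x_r)$. If a round $j\le r$ at $x_r$ has $\rho<\theta$, then $\rho<(\mathcal BV_j)(x_r)$. Its fast update is favorable by Lemma 1(a), (B1) and $b'\ge G$. Lemma 2(a) gives the second inequality in (B2), which completes the induction.

The argument given for $V_r$ also shows that $\hat V$ is a supersolution on $\mathcal E$. By Lemma 1(b), all fast bounds at $x$ are at least $V^*(x)$.

*Step 2: a pathwise bound on $\mathcal E$.* Each summand over steps in (A3) lies in $[-1,1]$. A round with $J=0$ consists of one step, which contributes $V_r(x_r)-q_{V_r}(x_r,Y_r)$. A round with $J\ge1$ has at most $J+1$ steps, whose total exceeds that expression by at most $J+2\le3J$. Using (2) and $V^t\ge\hat V$, we obtain

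$$
K\hat V(x_0)-\sum_tR_t\le M+Z+\sum_r(3J+c-\delta).
$$

Adding the two inputs in (4) and using $b'-\rho'\le c'$ gives

$$
c-\delta\le(c-\zeta)+(\iota c'-\zeta')+W/32.
$$

Apply (3) to the fast tracker of each state $x$ with $\theta=V^*(x)$. Since $\rho\le\bar V(x)$,

$$
\sum_r(c-\zeta)\le\lambda\sum_r\zeta^2+\frac1{8H}\sum_re(x_r)+\frac{40MHL^2}\lambda.
$$

Apply (3) to the slow trackers with $\theta=G_x$. Here $\alpha=2$ and $\iota(\rho'-G)=\nu-\zeta'\le\nu+(\iota c'-\zeta')$. Moving half of $\sum_r(\iota c'-\zeta')$ to the left and doubling gives

$$
\sum_r(\iota c'-\zeta')\le\frac{2\lambda}H\sum_r\zeta'^2+\sum_r\nu+\frac{20MHL^2}\lambda.
$$

Altogether,

$$
K\hat V(x_0)-\sum_tR_t\le M+Z+\frac{60MHL^2}\lambda+\sum_r\Big(3J+\frac W{32}+\nu+\frac{e(x_r)}{8H}\Big)+\sum_r\Big(\lambda\zeta^2+\frac{2\lambda}H\zeta'^2\Big). \tag{B3}
$$

*Step 3: the squared inputs.* On $\mathcal E$ we have $V^*(x_r)-c\le\rho\le\bar V(x_r)$, and so

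$$
\delta-z(Y)=(\bar V(x_r)-\rho)-(\bar V-V_r)(x_r')\in[-e(x_r'),\ e(x_r)+c].
$$

If $Y\in A_{x_r}\cup\mathcal O$, then $g(Y)=z(Y)$. Otherwise $g(Y)=0$ and $z(Y)<H^{-2}$, while $\delta\ge0$ because $Y\in S_r$. In both cases

$$
|\delta-g(Y)|\le\min\{3,\ H^{-2}+e(x_r)+e(x_r')+c\}.
$$

Also $|b'|\le|G|\le1$ and $|\rho'|\le|G|+c'$. Therefore, on $\mathcal E$,

$$
\begin{aligned}
\zeta^2&\le9\big(H^{-2}+e(x_r)+e(x_r')+c\big)+3W^2+3\iota|G|,\\
\zeta'^2&\le3z(Y)^2+4W^2+6\iota|G|+6\iota c'.
\end{aligned} \tag{B4}
$$

*Step 4: expectations.* Put

$$
\Gamma:=K\bar V(x_0)-\mathbb E\sum_tR_t=\Lambda+Ke(x_0).
$$

Apply Lemma 3 to $\bar V$ and each season of the observed process; this does not involve $\mathcal E$. At the opening step of round $r$, given the observed past, the offered set is $S_r$ with probability at least $1/2$. Hence, for any nonnegative function of a state and a set, its expected sum over the pairs $(x_r,S_r)$ is at most twice its expected sum over all steps with the sets actually offered. Since $Y_r$ has the law of an outcome under $S_r$, we get

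$$
\mathbb E\sum_r\ell(x_r,S_r)\le2\Gamma,\quad \mathbb E\sum_re(x_r)\le H\Gamma,\quad \mathbb E\sum_re(x_r')\le2H\Gamma,\quad \mathbb E\sum_rz(Y)^2\le4K.
$$

The second bound needs no factor 2, because it does not involve the offered set. Lemma 4 and (B1) now give

$$
\mathbb E\sum_rJ\le\frac\Gamma{24},\quad \mathbb E\sum_rW\le2\Gamma,\quad \mathbb E\sum_r\nu\le\frac\Gamma{16},\quad \mathbb E\sum_rW^2\le288H^2\Gamma,\quad \mathbb E\sum_r\iota|G|\le2\Gamma+\frac KH.
$$

Multiply (B3) by $\mathbf 1_{\mathcal E}$ and take expectations. Since $\nu\ge-1$,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_r\nu\Big]\le\frac\Gamma{16}+HK\,\mathbb P(\mathcal E^c)\le\frac\Gamma{16}+1.
$$

The other terms in the first sum over rounds in (B3) are nonnegative. That sum thus contributes at most $(\frac18+\frac1{16}+\frac1{16}+\frac18)\Gamma+1=\frac38\Gamma+1$.

By Lemma 2(b), $\sum_rc\le8MHL^2/\lambda$ and $\sum_r\iota c'\le2MHL^2/\lambda$. Hence (B4) gives

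$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_r\zeta^2\Big]&\le12K/H+900H^2\Gamma+72MHL^2/\lambda,\\
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_r\zeta'^2\Big]&\le18K+1200H^2\Gamma+12MHL^2/\lambda.
\end{aligned}
$$

The second sum over rounds in (B3) therefore contributes at most $48\lambda K/H+3300\lambda H^2\Gamma+96MHL^2$. By the choice of $\lambda$, we have $3300\lambda H^2\le1/8$.

On the left of (B3), use $KV^*(x_0)-\sum_tR_t\le K$ and $K\,\mathbb P(\mathcal E^c)\le1$. We arrive at

$$
\Lambda+K\,\mathbb E\big[\mathbf 1_{\mathcal E}(\hat V-V^*)(x_0)\big]\le\frac\Gamma2+C\Big(\frac{\lambda K}H+\frac{MHL^2}\lambda\Big).
$$

Finally, $\lambda K/H\le L\sqrt{MK}$ and $MHL^2/\lambda\le L\sqrt{MK}+10^5H^3ML^2$. □

**Proof of Theorem 2.** Let $K_j$ be the length of phase $j$, and let $\bar V_j$ be its reference function. Let $F_j$ be the event that the event $\mathcal E$ of Lemma 5 occurred in all earlier phases. On $F_j$ the function $\bar V_j$ is a supersolution, and $\mathbb P(F_j^c)\le1/T$.

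Let $\Lambda_j$ be the expectation of $\mathbf 1_{F_j}$ times the conditional regret in phase $j$. Put $\varepsilon_j:=\mathbb E[\mathbf 1_{F_j}(\bar V_j-V^*)(x_0)]\in[0,1]$. Lemma 5 gives

$$
\tfrac12\Lambda_j+K_j\varepsilon_{j+1}\le\tfrac12K_j\varepsilon_j+C\big(L\sqrt{MK_j}+H^3ML^2\big).
$$

Since $K_1=1$ and $K_j\le2K_{j-1}$, the terms in $\varepsilon$ telescope. There are at most $L$ phases, and $\sum_j\sqrt{K_j}\le4\sqrt T$. Hence

$$
\sum_j\Lambda_j\le1+C\big(L\sqrt{MT}+H^3ML^3\big).
$$

The events $F_j^c$ add at most $\sum_jK_j/T=1$ to the regret. □

## APPENDIX C: PROOF OF THE RESULT IN SECTION 3.4

**Proof of Theorem 3.** Put $\epsilon:=\frac14\sqrt{n/T}\le\frac14$, and index the instances by $\sigma\in\{-1,1\}^n$. In both constructions there are $n$ states $k\in[n]$ in which a customer is present, and any sale ends the season. Thus $U\equiv1$ satisfies Assumption 1.

Product 1 has revenue $1/2$ and preference parameter 1. Product 2 has revenue 1, and its preference parameter in state $k$ is

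$$
v_k:=(1-2m_k)(1+\sigma_k\epsilon).
$$

All other products have preference parameter zero. Let $B_k$ be the optimal expected revenue after a no-purchase in state $k$.

In case (i), $x_0$ leads to a uniformly random state $k$, after which the season ends. Here $m_k:=0$ and $B_k=0$.

In case (ii), a customer arrives in each period with probability $a:=1/(8n)$. Then

$$
B_k=\sum_{l=k+1}^na(1-a)^{l-k-1}V^*(l),
$$

and we let $m_k$ be the same sum with each $V^*(l)$ replaced by $1/2$. The coefficients total at most $1/8$, so $m_k\le1/16$ and $B_k\le1/8$.

In both cases a season visits state $k$ with probability at most $1/n$. State $k$ is the first customer state of the season with probability at least $1/(10n)$, independently of $\sigma$ and of earlier seasons.

*Gaps.* We show by backward induction that $|V^*(k)-\frac12|\le\epsilon$. If this holds for all $l>k$, then $|B_k-m_k|\le\epsilon/8$. The number

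$$
\Phi_k:=\tfrac12v_k+B_k-\tfrac12=\tfrac12(1-2m_k)\sigma_k\epsilon+B_k-m_k
$$

then satisfies $\epsilon/4\le\sigma_k\Phi_k\le\epsilon$. With optimal continuation, the sets $\{2\}$ and $\{1,2\}$ are worth

$$
\frac12+\frac{\Phi_k}{1+v_k}\qquad\text{and}\qquad\frac12+\frac{\Phi_k}{2+v_k},
$$

respectively. The second value is at least $3/8$, whereas $\{1\}$ and $\emptyset$ are worth at most $5/16$. This completes the induction.

Since $v_k\le5/4$, the two displayed values differ by at least $\epsilon/30$. So the seller loses at least $\epsilon/30$ in state $k$ by offering product 1 when $\sigma_k=1$, and also by withholding it when $\sigma_k=-1$. By the Bellman equation, the regret is the expected sum of such nonnegative losses over all steps.

*Information.* Changing the sign of $\sigma_k$ affects only visits to $k$ at which product 2 is offered. It shifts the log-odds of choosing product 2 by $\log\frac{1+\epsilon}{1-\epsilon}\le8\epsilon/3$, and it leaves the conditional law of the other outcomes unchanged.

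A shift of $s$ in the log-odds of a Bernoulli variable has Kullback–Leibler divergence at most $s^2/8$. The divergence per visit is therefore at most $\epsilon^2$. By the chain rule, the divergence between the two laws of the whole history is at most $\epsilon^2T/n=1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

*Averaging.* Let $\phi_{t,k}$ be the probability that the policy offers product 1 to the first customer of season $t$, given the earlier seasons and given that this customer appears in state $k$. It is the same $[0,1]$-valued function of the earlier seasons for every $\sigma$. The regret under $\sigma$ is at least

$$
\frac{\epsilon}{300\,n}\sum_{t=1}^T\sum_{k=1}^n\mathbb E_\sigma\big[\phi_{t,k}\mathbf 1\{\sigma_k=1\}+(1-\phi_{t,k})\mathbf 1\{\sigma_k=-1\}\big].
$$

Averaged over the two values of $\sigma_k$, each expectation is at least $\frac12(1-\frac14)=\frac38$. The regret averaged over $\sigma$ is therefore at least $\epsilon T/800=\sqrt{nT}/3200$, and some instance attains at least this average. □
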